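\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Rent}{\mathcal{R}_{\mathrm{e}}}
\newcommand{\Rpos}{\mathcal{R}_{+}}
\newcommand{\series}{\mathcal{A}}
\newcommand{\tsum}{\tau_{\Sigma}}
\newcommand{\etaO}{\eta^{\mathrm{O}}}
\newcommand{\etaP}{\eta^{\mathrm{P}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lccm}{lccm}
\DeclareMathOperator{\cdeg}{coldeg}

\title{A short proof of the controller form for linear hyperbolic
MIMO systems with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ecklebe and Woittennek derived a controller form for heterodirectional
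transport systems with constant velocities and no in-domain coupling, a
controllable ODE at the unactuated boundary, and reflection matrices whose
rank equals the number of unactuated transport equations. Their argument
iterates a two-sided long division of quasipolynomials. This contribution
gives a shorter, self-contained proof. After the delays in the input
parametrisation have been aligned, one LU factorisation and one sweep through
its triangular factor yield the controller form. Equal, distinct and
incommensurate transport times are treated alike. The resulting form contains
input predictions but neither input derivatives nor input delays, and it is
also valid on the positive time axis. The construction is traced for a
benchmark of two strings.
\end{abstract}

\section{Introduction}

Controller forms for hyperbolic partial differential equations (PDEs) go back
to \cite{Russell}. For single-input systems that also contain an ordinary
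differential equation (ODE), \cite{WR} obtains such a form from the
parametrisation of the input by a flat output. Multi-input systems without
boundary dynamics are treated in \cite{SGW} and, for a Timoshenko beam, in
\cite{SGI}, while \cite{Gehring} derives a strict-feedback form for PDE-ODE
systems. The algebraic background is provided by rings of lumped and
distributed delay operators, see \cite{GL,Loiseau} for commensurate delays.

For multiple-input multiple-output (MIMO) systems with boundary dynamics, a
hyperbolic controller form (HCF) was introduced by Ecklebe and Woittennek
\cite{EW}. Their main result \cite[Sec.~IV, Lem.~4 and 5]{EW} states that a
unimodular row transformation makes the input parametrisation column reduced
with the correct total shift, and that an HCF without input derivatives
follows. The only proof we know of is the original one. It develops a long
division that works on both ends of a quasipolynomial and then removes the
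poles of the quotient, using the Paley--Wiener theorem. As a division may
create new shifts in other columns, the divisions are repeated in a loop.
Coinciding pivot degrees call for a further, matrix-valued division, which is
not spelled out in \cite{EW}.

The goal of this contribution is to prove that result without the loop and its
case distinction. To this end, we admit infinite series of delays in
intermediate steps. Pivots then become invertible, so that ordinary Gaussian
elimination applies. For $m$ inputs, $m(m-1)/2$ truncations lead back to
operators with compact support and give the HCF. These truncations rest on one
integral identity, which also excludes input derivatives and supplies the
coefficients of the HCF. The construction replaces Algorithm~1 of \cite{EW},
and nothing is claimed about that algorithm itself.

The individual tools are known. Our preliminary transformation follows the
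idea of \cite[Lem.~1]{EW}, with transport equations paired as in the canonical
form for boundary couplings of \cite{HO}, see also \cite[Thm.~3.4]{HOsurvey}.
The integral identity is the predictor formula of \cite{MO}, which also
underlies the truncation and completion operators of \cite{Mirkin}.
Factorisations into unimodular, diagonal and bicausal matrices, and the
entrywise treatment of triangular matrices, come from Wiener--Hopf theory
\cite{FW,CG}. Storing all components of the flat output from a common instant
onwards, at the price of input predictions, is also done in \cite{SGI}. What
is new here is the combination of these tools. Apart from the Brunovsk\'y form
and elementary facts on realisations and the Laplace transform, everything
that is needed is proved below.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:hcf} recalls
the HCF. The main result is stated and proved in Section~\ref{sec:main}.
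Finally, Section~\ref{sec:example} treats the benchmark of \cite{EW}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $s$ for both the time derivative and the Laplace variable. The shift
$(\sigma^\alpha y)(t)=y(t+\alpha)$ has the transform $e^{\alpha s}$. It is a
prediction for $\alpha>0$ and a delay for $\alpha<0$. A vector exponent
denotes a diagonal matrix, e.g.\
$\sigma^{\bm r}=\diag(\sigma^{r_1},\dots,\sigma^{r_m})$. A triangular matrix
with ones on its diagonal is called unit triangular. Equations between signals
are meant almost everywhere.

\subsection{Quasipolynomials}

A quasipolynomial is a finite sum $g=\sum_\alpha g_\alpha(s)\sigma^\alpha$
with real rational coefficients $g_\alpha$. Its \emph{exponents} are the
$\alpha\in\reals$ with $g_\alpha\neq0$. As in \cite{EW}, the ring $\Rent$
consists of those $g$ for which $\sum_\alpha g_\alpha(s)e^{\alpha s}$ is the
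Laplace transform of a distribution with compact support. Such transforms are
entire, and $\Rent$ acts on signals by convolution. A matrix is
\emph{unimodular} if it is invertible over $\Rent$. The subring
$\Rpos\subset\Rent$ contains the elements with proper coefficients and without
negative exponents.

For a matrix $\mat G$ of quasipolynomials, $\cdeg_{\sigma,j}\mat G$ is the
difference between the highest and the lowest exponent in column $j$. There
are two leading column coefficient matrices. In $\lccm^+_\sigma\mat G$, each
column is replaced by the coefficient of its highest power of $\sigma$. In
$\lccm_s\mat G$, each coefficient $g_\alpha$ is replaced by
$\lim_{s\to\infty}s^{-k}g_\alpha(s)$, where $k$ is the largest degree in $s$
(numerator minus denominator) in the respective column.

\subsection{Causal series}

Let $\series$ be the commutative ring of formal series
$f=\sum_\alpha f_\alpha(s)\sigma^\alpha$ with \emph{proper} real rational
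coefficients and only finitely many exponents above any given real number. We
call $f$ \emph{causal} if it has no positive exponents. Its
\emph{feedthrough} $\hat f=f_0(\infty)$ then respects sums and products.

A causal $f$ with $\hat f\neq0$ has a causal inverse. Indeed, $1/f_0$ is
proper and $f=f_0(1-h)$, where the exponents of $h$ lie below some negative
number. Hence
\begin{equation}
  f^{-1}=f_0^{-1}(1+h+h^2+\cdots)\in\series .
  \label{eq:geometric}
\end{equation}
A square matrix $\mat M$ is called \emph{bicausal} if its entries are causal
and the real matrix $\hat{\mat M}$ is invertible. Products of bicausal
matrices are bicausal.

\section{The hyperbolic controller form}
\label{sec:hcf}

The HCF of \cite[Sec.~III]{EW} has $m$ blocks. In block $i$, a transport
equation of length $\rho_i>0$ drives $\nu_i\ge0$ integrators:
\begin{subequations}\label{eq:hcf}
\begin{align}
  \dot\eta^{\mathrm O}_{i,k}(t)&=\etaO_{i,k+1}(t),\quad 1\le k<\nu_i,
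  \label{eq:hcf_a}\\
  \dot\eta^{\mathrm O}_{i,\nu_i}(t)&=\etaP_i(0,t),
  \label{eq:hcf_b}\\
  \partial_t\etaP_i(\tau,t)&=\partial_\tau\etaP_i(\tau,t),
  \quad\tau\in[0,\rho_i),
  \label{eq:hcf_c}\\
  \etaP_i(\rho_i,t)&=-\sum_{j=1}^m\bigl(a^\star_{ij}\etaP_j
    +\bm a_{ij}^\intercal\bm\eta^{\mathrm O}_j-b^\star_{ij}u_j\bigr)(t).
  \label{eq:hcf_d}
\end{align}
\end{subequations}
For $\nu_i=0$ the first two lines are absent. Here
$\bm a_{ij}\in\reals^{\nu_j}$, and $a^\star_{ij}$ integrates
$\etaP_j(\cdot,t)$ against a finite signed measure on $[0,\rho_j]$ that has no
mass at $\rho_j$. The input map $\mat B^\star=(b^\star_{ij})$ is an invertible
convolution operator.

If the $b^\star_{ij}$ are finite signed measures with compact support, no
input derivatives occur and \eqref{eq:hcf} is called a \emph{quasi controller
form}. If, moreover, they only involve present and future input values, it is
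called a \emph{non-causal controller form}.

The solutions of \eqref{eq:hcf_a}--\eqref{eq:hcf_c} with square integrable
profiles are exactly
\begin{equation}
  \etaO_{i,k}(t)=y_i^{(k-1)}(t),\qquad
  \etaP_i(\tau,t)=y_i^{(\nu_i)}(t+\tau)
  \label{eq:state}
\end{equation}
with an arbitrary $\bm y$ from the product of Sobolev spaces
$\mathcal Y=\prod_iH^{\nu_i}_{\loc}$.

\section{Computation of the controller form}
\label{sec:main}

After the system class and the result have been stated, three lemmas prepare
the proof, which is completed in Section~\ref{sub:proof}.

\subsection{System class}

As in \cite{EW}, consider
\begin{subequations}\label{eq:sys}
\begin{align}
  \dot{\bm\xi}(t)&=\mat F\bm\xi(t)+\mat B\bm x^-(0,t),
  \label{eq:sys_a}\\
  \partial_t\bm x^\mp(z,t)&=\pm\mat\Lambda^\mp\partial_z\bm x^\mp(z,t),
  \quad z\in(0,1),
  \label{eq:sys_b}\\
  \bm x^+(0,t)&=\mat Q_0\bm x^-(0,t)+\mat C\bm\xi(t),
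  \label{eq:sys_c}\\
  \bm x^-(1,t)&=\mat Q_1\bm x^+(1,t)+\bm u(t),
  \label{eq:sys_d}
\end{align}
\end{subequations}
with $\bm\xi(t)\in\reals^n$, square integrable profiles $\bm x^\pm(\cdot,t)$
with $n^\pm\ge1$ components, and $m=n^-$ inputs.\footnote{The proof uses
$n^+\ge1$ only to exclude the case $m=1$, $n^+=0$ of a single transport
equation. There, $\mat G$ in \eqref{eq:G} and its multiples by units have just
one exponent, so that \eqref{eq:req_b} cannot hold.}
The matrices $\mat\Lambda^\pm=\diag(1/\tau_i^\pm)$ are constant, with
transport times $0<\tau_1^\pm\le\dots\le\tau_{n^\pm}^\pm$. The sum of all
$n^-+n^+$ transport times is denoted by $\tsum$. We assume
\begin{equation}
  (\mat F,\mat B)\text{ controllable},\quad
  \rank\mat Q_0=\rank\mat Q_1=n^+ .
  \label{eq:assumptions}
\end{equation}

\subsection{Parametrisation}

By Brunovsk\'y's theorem \cite{Brunovsky}, a change of state coordinates and a
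substitution $\bm x^-(0,\cdot)=\mat J\bm\xi+\mat V\bm v$ with real $\mat J$
and invertible real $\mat V$ turn \eqref{eq:sys_a} into integrator chains
$y_j^{(\nu_j)}=v_j$ with $\sum_j\nu_j=n$. Some of the $\nu_j$ vanish if
$\rank\mat B<m$. The solutions of \eqref{eq:sys_a} and \eqref{eq:sys_c} thus
correspond one-to-one to the $\bm y\in\mathcal Y$ via
\begin{equation}
  \bm\xi=\mat N\bm y,\quad \bm x^-(0,\cdot)=\mat D\bm y,\quad
  \bm x^+(0,\cdot)=\mat H\bm y .
  \label{eq:param}
\end{equation}
Here $\mat N(s)$ is polynomial, $\mat Ns^{-\bm\nu}$ is strictly proper,
$\mat D=\mat Vs^{\bm\nu}+\mat J\mat N$ and
$\mat H=\mat Q_0\mat D+\mat C\mat N$. In particular, $\mat Ds^{-\bm\nu}$ and
$\mat Hs^{-\bm\nu}$ are proper, with the values $\mat V$ and $\mat Q_0\mat V$
at infinity.

For $t\in\reals$, the solutions of \eqref{eq:sys_b} are
$x_i^\mp(z,t)=x_i^\mp(0,t\pm z\tau_i^\mp)$. With
$\mat P=\sigma^{\bm\tau^-}$ and $\mat\Delta=\sigma^{-\bm\tau^+}$, the
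remaining equation \eqref{eq:sys_d} therefore reads
\begin{equation}
  \mat G\bm y=\bm u,\qquad
  \mat G=\mat P\mat D-\mat Q_1\mat\Delta\mat H .
  \label{eq:G}
\end{equation}

\subsection{Requirements and main result}

The conditions imposed in \cite[(23)]{EW} on a transformed matrix
$\bar{\mat G}=\mat L\mat G$ are
\begin{subequations}\label{eq:req}
\begin{align}
  \lccm_s(\lccm^+_\sigma\bar{\mat G})
    &=\lccm^+_\sigma(\lccm_s\bar{\mat G}),
  \label{eq:req_a}\\
  \textstyle\sum_{j=1}^m\cdeg_{\sigma,j}\bar{\mat G}&=\tsum,
  \label{eq:req_b}
\end{align}
\end{subequations}
where the matrix in \eqref{eq:req_a} has to be invertible.

\begin{thm}\label{thm:main}
Let the system \eqref{eq:sys} satisfy \eqref{eq:assumptions}.
\begin{enumerate}
\item[a)] There is a unimodular $\mat L$ such that $\mat L\mat G$ meets the
requirements \eqref{eq:req} and all coefficients of $\mat L$ and $\mat L^{-1}$
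are proper.
\item[b)] There is a quasi controller form \eqref{eq:hcf} with
$\sum_i\nu_i=n$ and $\sum_i\rho_i=\tsum$ such that, for every
$\bm u\in L^2_{\loc}(\reals,\reals^m)$, the relations \eqref{eq:state} and
\eqref{eq:param} define a bijection between its solutions and those of
\eqref{eq:sys}. It can be chosen without input delays, that is, as a
non-causal controller form.
\end{enumerate}
Both are constructed in finitely many steps, and all exponents involved are
integer combinations of the transport times.
\end{thm}

\subsection{Reduction of the shift intervals}

The idea is to write the parametrisation as a bicausal matrix with a diagonal
shift on its left, and then to move that shift to the right.

\subsubsection{Preliminary transformation}

First, the total shift is distributed over the rows.

\begin{lem}\label{lem:rows}
There are an invertible real matrix $\mat E$, numbers $d_i\ge0$, numbers
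$0<r_1\le\dots\le r_m$ with sum $\tsum$, and a bicausal $\mat M$ such that
\begin{equation}
  \tilde{\mat G}:=\sigma^{\bm d}\mat E\mat G=\sigma^{\bm r}\mat Ms^{\bm\nu}
  \label{eq:rows}
\end{equation}
and $\tilde{\mat G}$ has no negative exponents.
\end{lem}

\begin{proof}
Say that a nonzero row \emph{ends} in the column of its last nonzero entry. Go
through the rows of $\mat Q_1$ from top to bottom. As long as the current row
ends in the same column as an earlier one, cancel its last nonzero entry with
that earlier row. This gives a unit lower triangular $\mat E$ such that the
nonzero rows of $\mat E\mat Q_1$ end in distinct columns. As
$\rank\mat Q_1=n^+$, every column occurs exactly once.

Put $d_i=\tau_k^+$ if row $i$ ends in column $k$, and $d_i=0$ if it vanishes.
The numbers $r_i=\tau_i^-+d_i$ then add up to $\tsum$. Since the $\tau_k^+$
are ascending, $\mat Z=\sigma^{\bm d}\mat E\mat Q_1\mat\Delta$ has no negative
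exponents, and the same follows for
\begin{equation}
  \tilde{\mat G}=\sigma^{\bm d}\mat E\mat P\mat D-\mat Z\mat H .
  \label{eq:Z}
\end{equation}
Furthermore, \eqref{eq:rows} holds with
\begin{equation*}
  \mat M=(\mat P^{-1}\mat E\mat P)(\mat Ds^{-\bm\nu})
  -\mat P^{-1}\mat E\mat Q_1\mat\Delta(\mat Hs^{-\bm\nu}).
\end{equation*}
Since the $\tau_i^-$ are ascending, the unit lower triangular matrix
$\mat P^{-1}\mat E\mat P$ is causal, so the first term is bicausal. The second
term has only negative exponents. Hence $\mat M$ is bicausal. Finally, sort
the $r_i$ and permute the $d_i$ and the rows of $\mat E$, $\mat Z$ and
$\mat M$ accordingly.
\end{proof}

For later use, note that the rows of $\mat Z$ with $d_i=0$ vanish. Its other
rows, suitably ordered, form a square triangular matrix with nonzero real
numbers on the diagonal.

\subsubsection{Truncation}

The next lemma leads from series back to operators with compact support.

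\begin{lem}\label{lem:cut}
Every $f\in\series$ can be written as $f=f_++f_-$, where $f_-$ is causal and
$f_+\in\Rpos$ has the form
\begin{equation}
  f_+=\sum_{\alpha\ge0}\Bigl(f_\alpha(\infty)\sigma^\alpha
  +\int_0^\alpha k_\alpha(\tau)\sigma^\tau\dd\tau\Bigr)
  \label{eq:plus}
\end{equation}
with continuous $k_\alpha$, the sum being taken over exponents of $f$. If $f$
has no negative exponents and $fs^\nu\in\Rent$ for an integer $\nu\ge0$, then
$f_-s^\nu$ is a polynomial in $s$ of degree less than $\nu$.
\end{lem}

\begin{proof}
For each of the finitely many exponents $\alpha\ge0$, choose a real
realisation
$f_\alpha(s)=f_\alpha(\infty)+\bm c^\intercal(s\mat I-\mat A)^{-1}\bm b$.
Direct integration gives
\begin{equation}
  (s\mat I-\mat A)^{-1}\bigl(e^{\alpha s}\mat I-e^{\alpha\mat A}\bigr)
  =\int_0^\alpha e^{(\alpha-\tau)\mat A}e^{\tau s}\dd\tau .
  \label{eq:identity}
\end{equation}
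Subtracting the strictly proper function
$\bm c^\intercal(s\mat I-\mat A)^{-1}e^{\alpha\mat A}\bm b$ from
$f_\alpha\sigma^\alpha$ therefore leaves the summand in \eqref{eq:plus}, with
$k_\alpha(\tau)=\bm c^\intercal e^{(\alpha-\tau)\mat A}\bm b$. This summand
lies in $\Rpos$. Let $f_-$ collect the subtracted functions and the terms of
$f$ with negative exponents.

In the second statement there are no such terms, so $f_-s^\nu$ is a rational
function of degree less than $\nu$. It equals $fs^\nu-f_+s^\nu\in\Rent$. Hence
it is entire, and thus a polynomial.
\end{proof}

The case $\nu=0$ shows that $f=f_+$ for all $f\in\Rpos$. By \eqref{eq:plus},
the elements of $\Rpos$ are thus finite signed measures that only involve
present and future values of a signal.

\subsubsection{Elimination}

The following lemma is the core of the proof.

\begin{lem}\label{lem:exchange}
Let $\mat M$ be any bicausal $m\times m$ matrix and $r_1\le\dots\le r_m$. Then
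there are a unit lower triangular $\mat T$ with $\mat T$ and $\mat T^{-1}$
over $\Rpos$, a bicausal $\mat W$, and a rearrangement $\bm\rho$ of $\bm r$
such that
\begin{equation}
  \mat T\sigma^{\bm r}\mat M=\mat W\sigma^{\bm\rho}.
  \label{eq:exchange}
\end{equation}
\end{lem}

\begin{proof}
The first row of $\mat M$ has an entry with nonzero feedthrough, which has a
causal inverse by \eqref{eq:geometric}. Move it to position $(1,1)$ by a
column swap and eliminate the entries below it. The feedthrough undergoes the
corresponding real operations, so the remaining block is bicausal. By
induction, $\mat M\mat\Pi=\mat M_{\mathrm L}\mat M_{\mathrm U}$ with a
permutation matrix $\mat\Pi$, a causal unit lower triangular
$\mat M_{\mathrm L}$ and a bicausal upper triangular $\mat M_{\mathrm U}$. Put
\begin{equation*}
  \mat X=\sigma^{\bm r}\mat M_{\mathrm L}\sigma^{-\bm r},\qquad
  \mat Y=\sigma^{\bm r}\mat M_{\mathrm U}\sigma^{-\bm r}.
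\end{equation*}
This conjugation multiplies the entry $(i,j)$ by $\sigma^{r_i-r_j}$, which is
causal for $i<j$ and equal to one for $i=j$. Hence $\mat Y$ is bicausal.

It remains to make the unit lower triangular $\mat X$ causal. For
$j=m-1,\dots,1$ and every $i>j$, subtract $(x_{ij})_+$ times row $j$ from row
$i$, where $x_{ij}$ is the current entry in position $(i,j)$. That entry
becomes $(x_{ij})_-$. The columns already treated do not change, as row $j$
vanishes there. The product $\mat T$ of these operations and its inverse are
unit lower triangular over $\Rpos$. Moreover, $\mat T\mat X$ is causal and
unit lower triangular, hence bicausal. Thus, \eqref{eq:exchange} holds with
$\mat W=\mat T\mat X\mat Y\mat\Pi^{-1}$ and
$\sigma^{\bm\rho}=\mat\Pi\sigma^{\bm r}\mat\Pi^{-1}$.
\end{proof}

\subsection{Deriving the controller form}
\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
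Apply Lemma~\ref{lem:exchange} to the $\mat M$ and $\bm r$ of
Lemma~\ref{lem:rows} and set $\mat L=\mat T\sigma^{\bm d}\mat E$. Then
$\mat L$ has entries in $\Rpos$, and
$\mat L^{-1}=\mat E^{-1}\sigma^{-\bm d}\mat T^{-1}$ has entries in $\Rent$
with proper coefficients. We obtain
\begin{equation}
  \bar{\mat G}=\mat L\mat G=\mat T\tilde{\mat G}
  =\mat W\sigma^{\bm\rho}s^{\bm\nu}
  \label{eq:final}
\end{equation}
with $\rho_j>0$ and $\sum_j\rho_j=\tsum$. The product $\mat T\tilde{\mat G}$
has no negative exponents, while the last expression has none above $\rho_j$
in column $j$. So all exponents in column $j$ of $\bar{\mat G}$ lie in
$[0,\rho_j]$.

\emph{Part b).} As $\mat L$ is unimodular, \eqref{eq:G} is equivalent to
\begin{equation}
  \sigma^{\bm\rho}s^{\bm\nu}\bm y
  =-\mat\Phi s^{\bm\nu}\bm y+\hat{\mat W}^{-1}\mat L\bm u,
  \label{eq:fde}
\end{equation}
where
\begin{equation*}
  \mat\Phi=(\hat{\mat W}^{-1}\mat W-\mat I)\sigma^{\bm\rho}
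  =\hat{\mat W}^{-1}\bar{\mat G}s^{-\bm\nu}-\sigma^{\bm\rho}.
\end{equation*}
Let $f$ be the entry $(i,j)$ of $\mat\Phi$. Its exponents lie in $[0,\rho_j]$,
and we have $f_{\rho_j}(\infty)=0$ and $fs^{\nu_j}\in\Rent$. In
\begin{equation*}
  (fs^{\nu_j})y_j=f_+y_j^{(\nu_j)}+(f_-s^{\nu_j})y_j,
\end{equation*}
Lemma~\ref{lem:cut} shows that $f_+$ is a measure on $[0,\rho_j]$ without mass
at $\rho_j$, and that $f_-s^{\nu_j}$ is a polynomial of degree less than
$\nu_j$. In the state \eqref{eq:state}, the two terms are therefore of the
form $a^\star_{ij}\etaP_j$ and $\bm a_{ij}^\intercal\bm\eta^{\mathrm O}_j$.
Hence \eqref{eq:fde} is \eqref{eq:hcf_d}, with the invertible input map
$\mat B^\star=\hat{\mat W}^{-1}\mat L$. Its entries lie in $\Rpos$, so it
contains neither derivatives nor delays. The solutions of \eqref{eq:sys} and
of \eqref{eq:hcf} correspond to the same set of $\bm y\in\mathcal Y$, which
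proves b).

\emph{Part a).} By \eqref{eq:final}, column $j$ of $\bar{\mat G}$ has
exponents at most $\rho_j$ and degree at most $\nu_j$ in $s$. The coefficient
of $\sigma^{\rho_j}s^{\nu_j}$ is column $j$ of $\hat{\mat W}$, which is
nonzero. Both sides of \eqref{eq:req_a} thus equal the invertible matrix
$\hat{\mat W}$. Moreover,
\begin{equation*}
  \varepsilon:=\tsum-\textstyle\sum_j\cdeg_{\sigma,j}\bar{\mat G}\ge0 .
\end{equation*}

Let $n^+=m$. By \eqref{eq:Z}, the coefficient of $\sigma^0$ in $\bar{\mat G}$
is $-\mat T_0\mat Z_0\mat H$, where $\mat T_0$ and $\mat Z_0$ are the
coefficients of $\sigma^0$ in $\mat T$ and $\mat Z$. The matrices $\mat T_0$,
$\mat Z_0$ and $\mat Hs^{-\bm\nu}$ all have invertible values at infinity. So
each column $j$ attains the exponent $0$, even with the full degree $\nu_j$ in
$s$, and $\varepsilon=0$.

Let $n^+<m$, so that $m\ge2$. If $\varepsilon>0$, we lengthen one column. Let
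the invertible real matrix $\mat R$ add $c^{i-1}$ times row $i$ to the first
row, for all $i\ge2$. In each column of $\bar{\mat G}$, the coefficients of
the lowest exponent then combine to a nonzero polynomial in $c$. For all but
finitely many $c\in\reals$, the first row of $\mat R\bar{\mat G}$ therefore
attains the lowest exponent of every column. Fix such a $c$ and apply
Lemma~\ref{lem:exchange} to $\mat R\mat W$ and
$\bm r'=(0,\dots,0,\varepsilon)$. This gives
\begin{equation*}
  \mat T'\sigma^{\bm r'}\mat R\bar{\mat G}
  =\mat W'\sigma^{\bm\rho'+\bm\rho}s^{\bm\nu},
\end{equation*}
which satisfies \eqref{eq:req_a} as before. The factor
$\mat T'\sigma^{\bm r'}$ has no negative exponents and preserves the first
row, so the lowest exponent of each column is unchanged. Exactly one of the
highest exponents has grown, namely by $\varepsilon$. Thus
$\mat T'\sigma^{\bm r'}\mat R\mat L$ has all properties claimed in a).

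\emph{Finiteness.} Each series met above is a quotient $g/h$ of finite sums in
$\series$, with $h$ causal and $\hat h\ne0$, because sums, products,
truncations and the inversion of pivots preserve this form. Finitely many
terms of \eqref{eq:geometric} thus determine its truncation. New exponents
only arise as sums and differences of earlier ones.
\end{proof}

In \cite{EW}, the input delays make it necessary to work with $t\in\reals$.
The form found here does not need this.

\begin{cor}\label{cor:half}
For the HCF constructed above, the bijection in Theorem~\ref{thm:main}\,b)
also holds for inputs and solutions on $t\ge0$.
\end{cor}

\begin{proof}
All operators applied in this proof are free of delays, so they act on signals
given for $t\ge0$. Describe $\bm x^+$ by its outflow $\bm w=\bm x^+(1,\cdot)$,
that is, $x_k^+(z,t)=w_k(t+(1-z)\tau_k^+)$. The solutions of \eqref{eq:sys} on
$t\ge0$ then correspond to the pairs $(\bm y,\bm w)$ with
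\begin{equation}
  \mat Q_1\bm w=\mat P\mat D\bm y-\bm u,\qquad
  \mat\Delta^{-1}\bm w=\mat H\bm y .
  \label{eq:half}
\end{equation}
As $\mat T^{\pm1}$ have entries in $\Rpos$, \eqref{eq:fde} is equivalent to
$\tilde{\mat G}\bm y=\sigma^{\bm d}\mat E\bm u$ on $t\ge0$. The rows of this
equation with $d_i=0$ hold precisely if the first equation in \eqref{eq:half}
has a solution $\bm w$, which is then unique. In that case, \eqref{eq:Z} gives
\begin{equation*}
  \tilde{\mat G}\bm y-\sigma^{\bm d}\mat E\bm u
  =\mat Z(\mat\Delta^{-1}\bm w-\mat H\bm y).
\end{equation*}
By the triangular structure of $\mat Z$, this vanishes if and only if the
second equation in \eqref{eq:half} holds.
\end{proof}

\section{Reduction of the benchmark system}
\label{sec:example}

The benchmark in \cite[Sec.~V]{EW} consists of two strings of lengths $\pi$
and $10$ that are joined by a unit mass, cf.\ \cite{HZ}. With
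$p_\pm=s^2\pm2s$, its input parametrisation is
\begin{equation*}
  \mat G=\frac14\begin{pmatrix}
    p_+\sigma^{\pi}+p_-\sigma^{-\pi} & -\sigma^{\pi}-\sigma^{-\pi}\\
    p_+\sigma^{10}+p_-\sigma^{-10} & \sigma^{10}+\sigma^{-10}
  \end{pmatrix}.
\end{equation*}
This is \eqref{eq:G} with $\bm\tau^\pm=(\pi,10)$, $\mat Q_1=-\mat I$ and
$\bm\nu=(2,0)$. Lemma~\ref{lem:rows} gives $\mat E=\mat I$, $\bm d=(\pi,10)$
and $\bm r=(2\pi,20)$. In Lemma~\ref{lem:exchange}, both entries of the first
row are admissible pivots. Choosing the second one yields
\begin{equation*}
  x_{21}=-\sigma^{20-2\pi}\,\frac{1+\sigma^{-20}}{1+\sigma^{-2\pi}} .
\end{equation*}
As $6\pi<20<8\pi$, three terms survive the truncation, and the entry of
$\mat T$ below the diagonal is
\begin{equation*}
  -(x_{21})_+=\sigma^{20-2\pi}-\sigma^{20-4\pi}+\sigma^{20-6\pi}.
\end{equation*}
The entries of $\bar{\mat G}=\mat T\sigma^{\bm d}\mat G$ are then given by
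\begin{align*}
  4\bar g_{11}&=p_+\sigma^{2\pi}+p_-,\qquad
  4\bar g_{12}=-\sigma^{2\pi}-1,\\
  4\bar g_{21}&=2p_+\sigma^{20}-4s\,\sigma^{20-2\pi}+4s\,\sigma^{20-4\pi}\\
  &\quad+p_-(\sigma^{20-6\pi}+1),\\
  4\bar g_{22}&=1-\sigma^{20-6\pi}.
\end{align*}
The column degrees $20$ and $2\pi$ add up to $\tsum$, and
$\hat{\mat W}=\frac14\bigl(\begin{smallmatrix}0&-1\\2&0\end{smallmatrix}\bigr)$
is invertible. With this choice of pivot, $\mat L$ consists of lumped
predictions only.

\section{Concluding remarks}

For the system class of \cite{EW}, the controller form follows from the
identity \eqref{eq:final}, in which one expression bounds the shifts from
below and the other bounds them from above. The same argument gives a form
without input delays that is valid for $t\ge0$. The removal of these delays is
listed as future work in \cite{EW}. Input predictions may remain, and whether
another flat output avoids them is not addressed here. In-domain couplings and
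nonlinear boundary dynamics are also outside the scope of this proof.

\end{document}
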